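# One Round of Exploration Suffices: A Converse for Plug-in Performative Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-in performative optimization explores at random, fits a possibly misspecified model of the distribution map, and optimizes the fitted model. It is known to beat generic bandit algorithms when the model is good enough. We compare it with a much stronger competitor: the best adaptive algorithm that has the same prior knowledge. For location families and reweighted populations, we show that if any algorithm reaches excess risk $\epsilon$ on a convex symmetric class of maps with $m\ge\epsilon^{-2}$ samples, then the plug-in protocol reaches $O(\epsilon)$ with $O(m^2)$ samples. The bound does not depend on the parameter space or on the size of the class. For scalar feedback it improves to $O(m^2\epsilon^2)$, which preserves the parametric rate and is optimal. The result extends to nonlinear models with a convex set of possible errors, when the competitor is evaluated on differences of two responses. We also show that every tractable convex symmetric class of scalar shifts is a misspecified linear model, in polynomially many random features, that can be fit by ordinary least squares.

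## 1 Introduction

A deployed predictor often changes the data on which it is later judged. Applicants adjust to a credit score, and users join or leave a platform because of its recommendations. Performative prediction [19] describes this feedback by a distribution map $\mathcal D(\cdot)$, and asks for parameters $\theta\in\Theta$ with small performative risk
$$\mathrm{PR}(\theta)=\mathbb E_{z\sim\mathcal D(\theta)}[\ell(z;\theta)].$$
The map is unknown and can be sampled only at parameters that the learner deploys.

Lin and Zrnic [15] studied a simple protocol for this problem. The learner draws all deployments independently from one exploration distribution, fits a member of a parametric family of maps (an *atlas*), and returns the minimizer $\hat\theta_{\mathrm{PO}}$ of the fitted risk. They bounded its excess risk by
$$2\,(\mathtt{MisspecErr}+\mathtt{StatErr}_n).\tag{1}$$
The first term is the largest error in the risks predicted by the limiting fit. The second is the largest additional error from having only $n$ samples. Since the second term decays quickly, a moderately wrong model can outperform a generic bandit algorithm.

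A generic bandit algorithm, however, ignores everything the modeler knows. A fair competitor would know both the model and the ways in which it may fail. It would also have two advantages over the protocol. It could choose each deployment after seeing the earlier data, and it would need to locate only one good parameter, whereas (1) requires accurate predictions for all of them. This leads to our question: *how much is lost by using the plug-in protocol in place of the best algorithm for the problem?*

### 1.1 Our contribution

We answer this question for every convex symmetric class of maps within two feedback families: Gaussian location shifts and bounded reweightings of a population. Such classes include linear models with bounded misspecification, Lipschitz and kernel balls, additive models, and infinite-width networks of bounded norm. The competitor's task is to minimize the change in risk caused by performativity.

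**Theorem 1 (Informal).** *Suppose that some algorithm, however adaptive, reaches excess risk $\epsilon$ on a convex symmetric class with $m\ge\epsilon^{-2}$ samples. Then the plug-in protocol, with a suitable exploration distribution and fit, reaches excess risk $14\epsilon$ with $O(m^2)$ samples. For scalar feedback $O(m^2\epsilon^2)$ samples suffice, and this cannot be improved.*

For example, if any algorithm achieves $\eta+\sqrt{k/m}$ with scalar feedback, then the protocol achieves $O(\eta+k/\sqrt n)$. Both the error floor and the parametric rate are preserved. The exploration distribution has a simple description: simulate the competitor in a world without performativity, and record what it deploys and returns.

Theorem 2 gives the formal statement. It also covers nonlinear atlases, without identifiability or curvature assumptions. Theorem 3 is a direct converse to (1): a tractable class of scalar shifts always has a linear atlas for which least squares makes both terms small. Theorem 4 treats vector shifts and all Lipschitz losses at once, and Theorem 5 gives the matching lower bound. All results concern sample size. We make no claim about computation.

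### 1.2 Related work

**Performative prediction.** Algorithms that exploit correctly specified location families appear in [10, 17], and misspecified atlases were studied in [15]. Zhang, Hou and Zhang [22] develop inference for plug-in estimators within a given atlas. Du, Xie and Dong [6] find stationary points without a response model. We know of no earlier general comparison of the protocol with all adaptive algorithms.

**Optimal recovery.** For deterministic algorithms with exact function values, adaptivity does not help on convex symmetric classes, and optimization is as hard as uniform approximation [1, 18]. The idea of running an algorithm on the zero function comes from this literature. Those conclusions do not carry over to randomized algorithms with exact information; see Krieg, Novak and Ullrich [13] and, for optimization, Krieg [12]. We show that with noisy observations the advantage of adaptive randomized algorithms is at most quadratic. Our fit uses linear tests between convex sets, following Donoho [5] and the polyhedral estimates of Juditsky and Nemirovski [11], where the experiment is given in advance.

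**Interactive decision making.** The closest general result is due to Chen et al. [3], building on [7]. They characterize the sample complexity of convex classes up to a polynomial gap, using an *adaptive* algorithm that returns one good decision. Our Lemmas 1 and 2 use the change-of-measure arguments behind their lower bounds; see also [8]. Our new step turns these two necessary conditions into a *nonadaptive* procedure that estimates the value of *every* decision. This reverses the usual reduction from optimization to uniform recovery [4].

**Linear models and world models.** Maiti, Xu and Jamieson [16] compare adaptive and nonadaptive sampling in linear bandits. Lattimore, Szepesvári and Weisz [14] show that misspecification can be unavoidably amplified. Any such amplification is part of our benchmark $\epsilon$. Results in a similar spirit, that good decisions require or permit a good model, appear in [20, 21] for Markov environments.

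## 2 Plug-in protocol and benchmark

We take $\Theta$ to be finite, as it is for parameters stored in finite precision. It may be arbitrarily large, and only Theorem 4 needs a bound on its size.

**Feedback family.** Let $H$ be a Euclidean space of any dimension, and let $X$ be a convex symmetric subset of its unit ball. A *response* is a function $f:\Theta\to X$. Given a known family $\{P_x\}_{x\in X}$, it defines the map $\mathcal D_f(\theta)=P_{f(\theta)}$, whose risk we denote by $\mathrm{PR}^f$. The response $f=0$ means that there is no performativity.

**Assumption 1.** There is an $H$-valued statistic $s(z)$ such that, for all $x\in X$ and $a\in H$:

- (a) $\mathbb E_{P_x}s(z)=x$ and $\mathbb E_{P_x}\langle a,s(z)\rangle^2\le2\|a\|^2$;
- (b) $\mathrm{KL}(P_x\|P_0)\le\|x\|^2$ and $\mathrm{KL}(P_0\|P_x)\le\|x\|^2$.

This assumption is in force throughout. We call a loss *affine* if there are numbers $c(\theta)$ and vectors $\|v_\theta\|\le1$ such that
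$$\mathrm{PR}^f(\theta)=c(\theta)+Vf(\theta),\qquad Vf(\theta):=\langle v_\theta,f(\theta)\rangle .$$
Here $c$ is the known risk without performativity, and $Vf$ is the *performative effect*.

**Example 1 (Location family).** Let $P_x=\mathcal N(x,I_{d_z})$ and $s(z)=z$. The losses $\langle v_\theta,z\rangle+c(\theta)$ are affine. We call $d_z=1$, $v_\theta\equiv1$ the *scalar case*. It is the usual structured bandit problem. In this case, uniform accuracy for $Vf=f$ gives uniform accuracy for the risk of every loss that is 1-Lipschitz in $z$.

**Example 2 (Reweighted population).** Let $P_0$ have finite support, such as a historical data set, and let $H$ consist of the mean-zero functions in $L^2(P_0)$. For $|x(z)|\le1/2$, set $P_x(z)=(1+x(z))P_0(z)$, and define $s$ by $\langle a,s(z)\rangle=a(z)$. Condition (a) is immediate. Condition (b) follows from $\mathrm{KL}\le\chi^2$ and from $t-\log(1+t)\le t^2$ for $|t|\le1/2$. Here *every* loss with $|\ell|\le1$ is affine, with $v_\theta=\ell(\cdot;\theta)-\mathbb E_{P_0}\ell(\cdot;\theta)$.

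**Prior knowledge.** The learner knows that the true response belongs to
$$\mathcal F=\mathcal G+\mathcal R .$$
The atlas $\mathcal G=\{g_\beta\}$ is any compact set of functions, and $\mathcal R$ is any compact convex set of possible model errors. We require the members of $\mathcal F$ to take values in $X$. Write $\|f\|_\infty=\max_\theta\|f(\theta)\|$. For location families, the choice $\mathcal R=\{\|r\|_\infty\le\eta\}$ says that some member of the atlas is within Wasserstein distance $\eta$ of the truth.

Let $d_{\mathcal G}(t)$ be the logarithm of the size of a smallest $t$-net of $\mathcal G$ in $\|\cdot\|_\infty$, with centers in $\mathcal G$. If $\beta$ ranges over the unit ball of $\mathbb R^{d_\beta}$ and $\beta\mapsto g_\beta$ is $L$-Lipschitz, then $d_{\mathcal G}(t)\le d_\beta\log(1+2L/t)$. No such bound is assumed for $\mathcal R$.

**Benchmark.** Define the *difference class*
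$$\mathcal F^\circ=\{t(f-f'):\ f,f'\in\mathcal F,\ 0\le t\le1/2\}.$$
Its members take values in $X$, and it is closed under multiplication by scalars in $[-1,1]$. If $\mathcal F$ is convex and symmetric, then $\mathcal F^\circ=\mathcal F$ and we may take $\mathcal G=\{0\}$.

**Definition 1 (Tractability).** Let $0<\epsilon\le1$ and $m\ge\epsilon^{-2}$. The class $\mathcal F$ is *$(m,\epsilon)$-tractable for $V$* if some algorithm $\mathcal A$ makes $m$ deployments and, for every true response $u\in\mathcal F^\circ$, returns $\hat\theta$ with
$$Vu(\hat\theta)\le\min_\theta Vu(\theta)+\epsilon$$
with probability at least $2/3$.

Each deployment yields one sample. The algorithm may be adaptive, randomized, and designed for this particular class. It is tested only with $c=0$, whereas our guarantees hold for every $c$. The condition $m\ge\epsilon^{-2}$ can always be met by adding unused deployments.

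> **Algorithm 1: Plug-in optimization from a competitor $\mathcal A$**
>
> *Offline.* Consider a run of $\mathcal A$ in which every observation is drawn from $P_0$. Let $q_0$ be the average of the laws of its $m$ deployments, and let $p$ be the law of its output. Set $q=(q_0+p)/2$.
>
> 1. Deploy $\theta_1,\dots,\theta_n$ independently from $q$ and observe $z_1,\dots,z_n$.
> 2. Choose $\hat f$ in the set $\widehat{\mathcal F}$ of Lemma 3. If that set is empty, choose any member of $\mathcal F$.
> 3. Return $\hat\theta_{\mathrm{PO}}\in\arg\min_\theta\mathrm{PR}^{\hat f}(\theta)$.

The competitor is never run on real data.

## 3 Excess risk

Throughout, $C$ denotes a universal constant and $\delta\in(0,1)$.

**Theorem 2.** *Let the loss be affine and let $\mathcal F$ be $(m,\epsilon)$-tractable for $V$. Set $K=\min\{m,\log|\Theta|\}$, or $K=\min\{m\epsilon^2,\log|\Theta|\}$ in the scalar case. Suppose that*
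$$n\ge C\,m\Big(K+d_{\mathcal G}\big(\tfrac1{12\sqrt m}\big)+\log\tfrac2\delta\Big).$$
*Then for every $f\in\mathcal F$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\max_\theta|\mathrm{PR}^{\hat f}(\theta)-\mathrm{PR}^f(\theta)|\le7\epsilon,\qquad \mathrm{PR}^f(\hat\theta_{\mathrm{PO}})-\min_\theta\mathrm{PR}^f(\theta)\le14\epsilon .$$

The next statement puts this in the form of (1).

**Corollary 1.** *In the scalar case, let $k\ge1$ and $\eta\ge0$. Suppose that for every $m$, some algorithm with $m$ deployments has excess risk at most $\eta+\sqrt{k/m}$ on $\mathcal F^\circ$ with probability $2/3$. Then for every $n$, some instance of Algorithm 1 has, with probability at least $1-\delta$, excess risk at most*
$$C\eta+C\sqrt{\frac{k\,\big(k+d_{\mathcal G}(1/(12\sqrt n))+\log(2/\delta)\big)}{n}} .$$

The next two subsections give the ingredients of Theorem 2. All proofs are in Appendix A.

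### 3.1 The exploration distribution

Write $\langle f,g\rangle_q=\mathbb E_{\theta\sim q}\langle f(\theta),g(\theta)\rangle$, with seminorm $\|\cdot\|_q$. The first lemma says that a response with a large effect anywhere is visible under $q$.

**Lemma 1.** *Let $\mathcal F$ be $(m,\epsilon)$-tractable for $V$, and let $\rho=1/(3\sqrt m)$. If $u\in\mathcal F^\circ$ and $\|u\|_q\le\rho$, then $\|Vu\|_\infty\le2\epsilon$.*

This gives a test for the effect at each $\theta$. There may be too many parameters for all these tests to succeed together. The second lemma shows that they need not all succeed.

**Lemma 2.** *Under the same hypothesis, let $\alpha=e^{-3m}$, or $\alpha=e^{-26m\epsilon^2}$ in the scalar case. If $u\in\mathcal F^\circ$ and $\|Vu\|_\infty>3\epsilon$, then*
$$p\{\theta:|Vu(\theta)|>2\epsilon\}\ge\alpha .$$

Hence a fit *inside the class* that is accurate off a set of $p$-mass below $\alpha$ is accurate everywhere. The mass $\alpha$ is exponentially small, but only its logarithm enters the sample size.

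### 3.2 Map fitting

**Lemma 3.** *Let $q$ be any distribution on $\Theta$. Let $(L_i)_{i\in I}$ be finitely many linear functionals of responses, let $\pi$ be a distribution on $I$, and let $\alpha\in(0,1]$. Suppose that, for some $\rho,\gamma>0$ with $\rho\le1$,*
$$u\in\mathcal F^\circ,\ \ \|u\|_q\le\rho\quad\Longrightarrow\quad\max_i|L_iu|\le\gamma .\tag{2}$$
*From $n\ge C\rho^{-2}\big(d_{\mathcal G}(\rho/4)+\log\frac2{\alpha\delta}\big)$ independent deployments from $q$, one can construct a set $\widehat{\mathcal F}\subseteq\mathcal F$ with two properties.*

- *(i) If the true response lies in $\mathcal F$, it lies in $\widehat{\mathcal F}$ with probability at least $1-\delta$.*
- *(ii) For any data and any $f_1,f_2\in\widehat{\mathcal F}$, there is $u\in\mathcal F^\circ$ such that $\|\frac12(f_1-f_2)-u\|_\infty\le\rho/4$ and $\pi\{i:|L_iu|>\gamma\}<\alpha$. If $\mathcal G$ is a singleton, one may take $u=\frac12(f_1-f_2)$.*

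The set consists of the responses that match certain estimated moments, except on a set of indices of $\pi$-mass below $\alpha/2$. Convexity allows one moment to handle all errors in $\mathcal R$ at once. This is why the size of $\mathcal R$ does not appear.

### 3.3 Tractable classes are misspecified linear models

The fit above is not least squares. Our next result shows that least squares also suffices, provided the atlas is chosen well. For a feature map $\phi$, consider
$$\mathcal D_\beta(\theta)=\mathcal N(\langle\beta,\phi(\theta)\rangle,1),\qquad \hat\beta\in\arg\min_\beta\sum_{i=1}^n\big(z_i-\langle\beta,\phi(\theta_i)\rangle\big)^2 .$$
Let $\beta^*$ be the population minimizer. As in [15], set $\mathtt{MisspecErr}=\|\mathrm{PR}^{\beta^*}-\mathrm{PR}\|_\infty$ and $\mathtt{StatErr}_n=\|\mathrm{PR}^{\hat\beta}-\mathrm{PR}^{\beta^*}\|_\infty$.

**Theorem 3.** *In the scalar case, let $\mathcal F$ be convex, symmetric and $(m,\epsilon)$-tractable. For some $d\le Cm(m\epsilon^2+\log(2/\delta))$, one can randomly draw, without using any data, a map $\phi$ with at most $d$ features and an exploration distribution with the following property. For every $f\in\mathcal F$ and $n\ge8d\log(5d/\delta)$, with probability at least $1-\delta$ over this draw and the data,*
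$$\mathtt{MisspecErr}\le28\epsilon,\qquad \mathtt{StatErr}_n\le C\sqrt{\frac{d\log(2d/\delta)}n}$$
*for all losses that are 1-Lipschitz in $z$.*

By (1), a small atlas with small errors is sufficient for efficient optimization. Theorem 3 shows that, for these classes, the existence of such an atlas is also necessary.

### 3.4 Vector shifts and Lipschitz losses

For vector shifts, each linear loss may have its own competitor, and so its own exploration distribution. These distributions can be merged at a logarithmic cost.

**Theorem 4.** *In Example 1, suppose that $\mathcal F$ is $(m,\epsilon)$-tractable for every choice of unit vectors $(v_\theta)$. Let $h=\log(2|\Theta|)$. There are an exploration distribution and a fit such that, if*
$$n\ge C\,mh\Big(h+d_z+d_{\mathcal G}\big(\tfrac1{C\sqrt{mh}}\big)+\log\tfrac2\delta\Big),$$
*then for every $f\in\mathcal F$ we have $\|\hat f-f\|_\infty\le13\epsilon$ with probability at least $1-\delta$. On this event, the plug-in optimum has excess risk at most $26\epsilon$ for every loss that is 1-Lipschitz in $z$.*

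For $d_\theta$ parameters stored in fixed precision, $h=O(d_\theta)$. The sample size is then linear in $m$, up to dimension factors and the entropy of the atlas.

## 4 Applications

### 4.1 Neural network atlases

Lin and Zrnic suggest neural networks as expressive atlases. Their estimation theorem requires a convex population fitting loss with positive curvature at its minimizer, which networks generally lack. Theorem 2 requires neither.

In the scalar case, let $\mathcal G$ consist of networks of a given depth and width $w$, with bounded inputs, bounded weights and a linear output layer. Let $\mathcal R=\{\|r\|_\infty\le\eta\}$. Every member of $\mathcal F^\circ$ is within $\eta$ of a network of width $2w$, obtained by running two networks in parallel.

Suppose that any algorithm optimizes $\eta$-misspecified networks of width $2w$ to accuracy $\epsilon$ with $m$ samples. Then one round of $\tilde O(m(d_\beta+\log|\Theta|))$ deployments gives excess risk $14\epsilon$ for width $w$, where $\tilde O$ hides logarithms of $m$ and of the Lipschitz constant of the parametrization. If the learner discards the fitted error term and optimizes the network $g_{\hat\beta}$ alone, the excess risk is at most $14\epsilon+2\eta$.

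### 4.2 Uniform exploration

When no parameter is distinguished in advance, the exploration distribution needs no design.

**Claim 1.** *In the scalar case, suppose that $\mathcal F$ is invariant under a transitive group of permutations of $\Theta$. Then Theorem 2 holds with uniform exploration.*

### 4.3 Unknown misspecification

The learner need not know the error level or the right model size.

**Claim 2.** *Let $\mathcal F_1\subseteq\dots\subseteq\mathcal F_J$ be classes as in Section 2, with $\mathcal F_j$ being $(m_j,\epsilon_j)$-tractable for $V$. Let $n_j$ be the sample size of Theorem 2 for $\mathcal F_j$ and failure probability $\delta/J$. There is a plug-in procedure with $\sum_jn_j$ nonadaptive deployments that, for every $f\in\mathcal F_J$, has excess risk at most $14\min\{\epsilon_j:f\in\mathcal F_j\}$ with probability at least $1-\delta$.*

## 5 Lower bounds

An algorithm is *nonadaptive* if it chooses all deployments, possibly at random, before seeing data. The quadratic loss in Theorem 2 is unavoidable for every such algorithm, even if the accuracy may degrade by an arbitrary constant.

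**Theorem 5.** *For every $A\ge1$ there is a constant $C_A$ such that the following holds. Let $k$ be an integer with $2^k\ge64A^2$, and let $\epsilon\le1/(2A)$. In the scalar case, there is a convex symmetric class with $|\Theta|=k2^{k+1}$ such that:*

- *an adaptive algorithm reaches excess risk $\epsilon$ with $C_Ak/\epsilon^2$ deployments;*
- *every nonadaptive algorithm that reaches excess risk $A\epsilon$ needs at least $k^2/\epsilon^2$ deployments.*

*Both statements refer to success probability $2/3$ on every member of the class.*

Here $m\epsilon^2$ and $\log|\Theta|$ are both of order $k$, so both bounds on $K$ are attained.

For asymmetric classes, the benchmark cannot be moved from $\mathcal F^\circ$ to $\mathcal F$.

**Claim 3.** *For every even $M\ge4$, there is a class of $M$ scalar responses that can be optimized exactly, with probability $2/3$, using $O(\log M\log\log M)$ adaptive deployments. Any nonadaptive algorithm needs at least $M/6$ deployments to reach excess risk below $1$ with that probability.*

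For convex classes, symmetric or not, the difference class is the right benchmark: its tractability is also necessary for a uniformly accurate fit.

**Claim 4.** *In Example 1, let $\mathcal F$ be convex and the loss affine. Suppose that some procedure with $n$ i.i.d. deployments estimates $Vf$ uniformly within $\epsilon$, with probability $2/3$, for every $f\in\mathcal F$. Then $\mathcal F^\circ$ can be optimized to accuracy $20\epsilon$, with probability $2/3$, using $O(n^2)$ deployments.*

## 6 Discussion

On convex symmetric classes, the plug-in protocol can solve every problem that is statistically tractable, with at most a quadratic increase in samples. Its error floor is within a constant factor of the floor that every algorithm faces at the corresponding budget.

There are three limitations. First, the fit may involve exponentially many moments, and we do not know when it can be computed efficiently. Second, Assumption 1 excludes feedback that moves the support of the data, such as noiseless best responses to a classifier. Third, the comparison is a worst-case one. A particular baseline risk $c$, or a particular response, may make adaptive optimization much easier than our benchmark.

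It would be useful to know how many rounds of refitting remove the quadratic loss in optimization. In the example of Theorem 5, logarithmically many rounds suffice. We do not know whether this holds for every class.

## Appendix A. Proofs

### A.1 Notation and standard facts

Let $\mathbb P_u$ be the law of the transcript and output of $\mathcal A$ when the response is $u$. The value of $C$ may change from line to line. We use Pinsker's and Fano's inequalities, multiplicative Chernoff bounds [2], and the following facts.

**(F1) Median of means.** For $t\le1$, the mean of a variable with variance at most $2$ can be estimated within $t$, with probability $1-\delta$, from $Ct^{-2}\log(2/\delta)$ independent copies.

**(F2) Bernstein's inequality in moment form** [2]. If $Y_1,\dots,Y_d$ are i.i.d., $|Y_1|\le b$ and $\mathbb EY_1^2\le\sigma^2$, then for $h\ge2$,
$$\big(\mathbb E|\bar Y-\mathbb EY_1|^h\big)^{1/h}\le C\big(\sigma\sqrt{h/d}+bh/d\big).$$

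**(F3) Linear approximation.** Let $\mathcal F$ be a compact convex symmetric subset of a finite-dimensional space. Let $L$ be a linear functional and $N$ a seminorm with $Lf\le a+N(f)$ on $\mathcal F$. Then there is a linear functional $\Lambda$ with $|\Lambda|\le N$ everywhere and $|Lf-\Lambda f|\le a$ on $\mathcal F$.

To see (F3), note that its hypothesis reads $\max_{f\in\mathcal F}\min_{|\Lambda|\le N}(L-\Lambda)f\le a$. The minimax theorem exchanges the two operations, and symmetry gives the absolute value.

### A.2 Proof of Lemma 1

Suppose that $\|u\|_q\le\rho$ and $\|Vu\|_\infty>2\epsilon$. Replacing $u$ by $-u$ if necessary, assume $\min Vu<-2\epsilon$. The chain rule and Assumption 1(b) give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le m\|u\|_{q_0}^2\le2m\rho^2=2/9 .$$
By Pinsker's inequality, $\mathrm{TV}(\mathbb P_0,\mathbb P_u)\le1/3$.

Under $\mathbb P_u$, the output satisfies $Vu(\hat\theta)<-\epsilon$ with probability at least $2/3$. Therefore $p\{Vu<-\epsilon\}\ge1/3$. Since $\|u(\theta)\|\ge|Vu(\theta)|$ and $q\ge p/2$, we get $\|u\|_q^2\ge\epsilon^2/6$. This contradicts $\rho^2\le\epsilon^2/9$. ∎

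### A.3 Proof of Lemma 2

Shrinking $u$ can only shrink the set $\{|Vu|>2\epsilon\}$. After shrinking and possibly changing sign, we may therefore assume that $\|Vu\|_\infty\le4\epsilon$ and $\min Vu<-3\epsilon$.

The event $E=\{Vu(\hat\theta)<-2\epsilon\}$ has $\mathbb P_u(E)\ge2/3$. Data processing and the chain rule give
$$\tfrac23\log\frac1{\mathbb P_0(E)}-\log2\le\mathrm{KL}(\mathbb P_u\|\mathbb P_0)\le m\|u\|_\infty^2 .$$
We always have $\|u\|_\infty\le1$, and in the scalar case $\|u\|_\infty\le4\epsilon$. Since $m\ge m\epsilon^2\ge1$, it follows that $\log(1/\mathbb P_0(E))$ is at most $3m$, and at most $26m\epsilon^2$ in the scalar case. Finally, $\mathbb P_0(E)=p\{Vu<-2\epsilon\}$. ∎

### A.4 Proof of Lemma 3

**The moments.** Let $\mathcal G_0\subseteq\mathcal G$ be a smallest $(\rho/4)$-net. For $i\in I$ and an ordered pair $g,g'\in\mathcal G_0$, define
$$U_{i,g,g'}=\big\{u\in\tfrac12(g-g')+\tfrac12(\mathcal R-\mathcal R):\ L_iu>\gamma\big\}.$$
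This is a convex subset of $\mathcal F^\circ$. By (2), all its members have $\|u\|_q>\rho$.

If the set is nonempty, let $u^*$ minimize $\|\cdot\|_q$ over its closure, and put $w_{i,g,g'}=u^*/\|u^*\|_q$. First-order optimality gives
$$\langle w_{i,g,g'},u\rangle_q\ge\|u^*\|_q\ge\rho\qquad\text{for all }u\in U_{i,g,g'}.\tag{3}$$
If it is empty, put $w_{i,g,g'}=0$.

Let $f$ be the true response. For each of these functions $w$, Assumption 1(a) shows that the variables $\langle w(\theta_t),s(z_t)\rangle$ are i.i.d., with mean $\langle w,f\rangle_q$ and second moment at most $2$. By (F1), there is an estimate $\hat\mu(w)$ with
$$\mathbb P\{|\hat\mu(w)-\langle w,f\rangle_q|>\rho/2\}\le\frac{\alpha\delta}{2|\mathcal G_0|^2}.$$

**The set.** For $f'\in\mathcal F$, let $B(f')$ be the set of indices $i$ such that
$$|\hat\mu(w_{i,g,g'})-\langle w_{i,g,g'},f'\rangle_q|>\rho/2\quad\text{for some }g,g'\in\mathcal G_0 .$$
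Define $\widehat{\mathcal F}=\{f'\in\mathcal F:\pi(B(f'))<\alpha/2\}$. This set is compact, so a member can be selected measurably, for example the lexicographically smallest.

**Property (i).** A union bound over $g,g'$ gives $\mathbb E\,\pi(B(f))\le\alpha\delta/2$. Apply Markov's inequality.

**Property (ii).** Write $f_j=g_j+r_j$ with $g_j\in\mathcal G$ and $r_j\in\mathcal R$. Choose $g,g'\in\mathcal G_0$ within $\rho/4$ of $g_1,g_2$, respectively, and set
$$u=\tfrac12(g-g')+\tfrac12(r_1-r_2).$$
Then $u\in\mathcal F^\circ$ and $\|\frac12(f_1-f_2)-u\|_\infty\le\rho/4$. This distance is zero if $\mathcal G$ is a singleton.

Fix $i\notin B(f_1)\cup B(f_2)$. Every function $w$ with index $i$ satisfies
$$|\langle w,u\rangle_q|\le\tfrac12|\langle w,f_1-f_2\rangle_q|+\rho/4\le3\rho/4 .$$
By (3), $u\notin U_{i,g,g'}$ and $-u\notin U_{i,g',g}$. Hence $|L_iu|\le\gamma$. The remaining indices have $\pi$-mass less than $\alpha$. ∎

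### A.5 Proof of Theorem 2

Take $I=\Theta$, $L_\theta u=Vu(\theta)$, $\gamma=2\epsilon$ and $\rho=1/(3\sqrt m)$. Lemma 1 verifies (2).

If $K=\log|\Theta|$, take $\pi$ uniform and $\alpha=1/|\Theta|$. Otherwise take $\pi=p$, with $\alpha$ from Lemma 2. In both cases $\log(1/\alpha)\le26K$, and for $u\in\mathcal F^\circ$,
$$\pi\{|Vu|>2\epsilon\}<\alpha\quad\Longrightarrow\quad\|Vu\|_\infty\le3\epsilon .$$
The assumed sample size is enough for Lemma 3. Its second property gives
$$\|Vf_1-Vf_2\|_\infty\le6\epsilon+\rho/2\le7\epsilon\qquad\text{for all }f_1,f_2\in\widehat{\mathcal F}.\tag{4}$$
With probability at least $1-\delta$, both $f$ and $\hat f$ lie in $\widehat{\mathcal F}$, which proves the first bound. The minimizer of a function that is uniformly within $7\epsilon$ of $\mathrm{PR}^f$ has excess risk at most $14\epsilon$. ∎

### A.6 Proof of Corollary 1

Let $D=k+d_{\mathcal G}(1/(12\sqrt n))+\log(2/\delta)$, and let $\epsilon=\max\{2\eta,C'\sqrt{kD/n}\}$ for a large constant $C'$. If $\epsilon>1$, the claim holds because any fit in $\mathcal F$ gives excess risk at most $4$.

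Otherwise set $m=\lceil4k/\epsilon^2\rceil$. Then $m\le5k/\epsilon^2\le n$ and $\eta+\sqrt{k/m}\le\epsilon$, so $\mathcal F$ is $(m,\epsilon)$-tractable. Since $K\le5k$, Theorem 2 requires at most $CkD/\epsilon^2\le n$ samples. ∎

### A.7 Proof of Theorem 3

Here $\mathcal F^\circ=\mathcal F$, and $\|f\|_\infty\le1$ on $\mathcal F$. Let $\alpha$ be as in Lemma 2, and set
$$h=\max\{2,\log(1/\alpha),\log(5/\delta)\},\qquad N(f)=\big(\mathbb E_{\theta\sim p}|f(\theta)|^h\big)^{1/h}.$$

**Step 1: a kernel.** Let $\kappa=2\epsilon/\rho=6\epsilon\sqrt m$. Lemma 1, applied to $f$ or to $\rho f/\|f\|_q$, gives $|f(\theta)|\le2\epsilon+\kappa\|f\|_q$ on $\mathcal F$. By (F3), there are functions $w_\theta$ with $\|w_\theta\|_q\le\kappa$ and $|f(\theta)-\langle w_\theta,f\rangle_q|\le2\epsilon$ on $\mathcal F$.

Clip each $w_\theta$ to $[-b,b]$, where $b=9\epsilon m$. Since $(|t|-b)_+\le t^2/(4b)$, this changes the inner product by at most $\kappa^2/(4b)=\epsilon$. The clipped functions satisfy
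$$\|w_\theta\|_q\le\kappa,\qquad\|w_\theta\|_\infty\le b,\qquad|f(\theta)-\langle w_\theta,f\rangle_q|\le3\epsilon\quad(f\in\mathcal F).\tag{5}$$

**Step 2: a linear extension.** If $f\in\mathcal F$ and $\|f\|_\infty\ge4\epsilon$, apply Lemma 2 to $4\epsilon f/\|f\|_\infty$. This gives $p\{|f|>\|f\|_\infty/2\}\ge\alpha$, so $N(f)\ge\|f\|_\infty/(2e)$. Hence $|f(\theta)|\le4\epsilon+6N(f)$ on $\mathcal F$.

Applying (F3) at each $\theta$ yields a linear operator $\mathcal E$ on $\mathbb R^\Theta$ such that
$$\|\mathcal Ef-f\|_\infty\le4\epsilon\quad(f\in\mathcal F),\qquad\|\mathcal Eu\|_\infty\le6N(u)\quad(u\in\mathbb R^\Theta).\tag{6}$$

**Step 3: the atlas.** Let $d=\lceil C_1mh\rceil$ for a large constant $C_1$. Draw $d$ points independently from $q$. Let $\nu$ be their empirical distribution and $S$ its support. For $\beta\in\mathbb R^S$, define
$$\Psi\beta(\theta)=\sum_{x\in S}\nu(x)w_\theta(x)\beta_x,\qquad g_\beta(\theta)=\begin{cases}\beta_\theta,&\theta\in S,\\ \mathcal E\Psi\beta(\theta),&\theta\notin S.\end{cases}$$
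This is linear in $\beta$, so it has the form $\langle\beta,\phi(\theta)\rangle$. We explore with $\nu$. Least squares then returns the sample mean at each deployed point of $S$, and $\beta^*=f|_S$.

**Step 4: misspecification.** Let $Q(\theta)=\sum_x\nu(x)w_\theta(x)^2$. For fixed $\theta$, apply (F2) to $w_\theta f$, with bound $b$ and second moment at most $\kappa^2$. Apply it also to $w_\theta^2$, with bound $b^2$ and second moment at most $b^2\kappa^2$. For large $C_1$, we obtain
$$\mathbb E|\Psi\beta^*(\theta)-\langle w_\theta,f\rangle_q|^h\le(\epsilon/e)^h,\qquad\mathbb E\big|Q(\theta)-\|w_\theta\|_q^2\big|^h\le(\kappa^2/e)^h .$$
Average over $\theta\sim p$, apply Markov's inequality, and use (5). With probability at least $1-2\delta/5$,
$$N(\Psi\beta^*-f)\le4\epsilon,\qquad N(Q)\le2\kappa^2 .$$
By (6), $\|\mathcal E\Psi\beta^*-f\|_\infty\le24\epsilon+4\epsilon$. Since $g_{\beta^*}=f$ on $S$, we conclude that $\|g_{\beta^*}-f\|_\infty\le28\epsilon$.

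**Step 5: statistical error.** Each $x\in S$ has $\nu(x)\ge1/d$. By Chernoff's bound, with probability at least $1-\delta/5$, each is deployed at least $n\nu(x)/2$ times. Condition on such deployments and on an atlas satisfying Step 4.

The coordinates of $\xi=\hat\beta-\beta^*$ are independent centered Gaussians with variances at most $2/(n\nu(x))\le2d/n$. With probability at least $1-\delta/5$, they are all at most $C\sqrt{d\log(2d/\delta)/n}$ in absolute value.

Moreover, $\Psi\xi(\theta)$ is a centered Gaussian with variance at most $2Q(\theta)/n$. Therefore
$$\mathbb E\,N(\Psi\xi)^h\le(2h/n)^{h/2}\,\mathbb E_pQ^{h/2}\le(4\kappa^2h/n)^{h/2}.$$
With probability at least $1-\delta/5$, we thus have $N(\Psi\xi)\le2e\kappa\sqrt{h/n}\le C\sqrt{d/n}$. By (6), this bounds $g_\xi$ outside $S$ as well.

The failure probabilities sum to at most $\delta$. Finally, a shift of size $t$ changes the expectation of a 1-Lipschitz loss by at most $t$. ∎

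### A.8 Proof of Theorem 4

Let $\mathcal U=\{u\in\mathcal F^\circ:\|u\|_\infty=3\epsilon\}$. We first find a single distribution $q$ such that
$$\|u\|_q^2\ge\frac1{Cmh}\qquad\text{for all }u\in\mathcal U.\tag{7}$$
If $\mathcal U$ is empty, any $q$ works. Otherwise, by the minimax theorem, it suffices to show that every finitely supported distribution of $u\in\mathcal U$ has $\max_\theta\mathbb E\|u(\theta)\|^2\ge1/(Cmh)$.

For each $u$, fix a point $\theta(u)$ with $\|u(\theta(u))\|=3\epsilon$. Let $J=\lceil972m\epsilon^2h\rceil$.

**Case 1.** Some $\theta$ has $\mathbb P\{\theta(u)=\theta\}\ge1/(8J)$. Then $\mathbb E\|u(\theta)\|^2\ge9\epsilon^2/(8J)\ge1/(Cmh)$.

**Case 2.** No such $\theta$ exists. Draw $u_1,\dots,u_J$ independently, and call $j$ *isolated* if $\theta(u_j)\ne\theta(u_l)$ for all $l\ne j$. The expected number of other indices is at most $J/8$. With probability at least $3/4$, at least $J/2$ indices are therefore isolated.

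On this event, set $v_{\theta(u_j)}=u_j(\theta(u_j))/(3\epsilon)$ for isolated $j$, and choose the remaining unit vectors arbitrarily. The class is tractable for this choice. Lemma 1 gives a distribution $q'$ with $\|u_j\|_{q'}^2>1/(9m)$ for every isolated $j$. Hence, with probability at least $3/4$,
$$\max_\theta\frac1J\sum_{j=1}^J\|u_j(\theta)\|^2\ge\frac1{18m}.\tag{8}$$

Suppose that $\mathbb E\|u(\theta)\|^2\le1/(36m)$ for all $\theta$. The summands lie in $[0,9\epsilon^2]$, so Chernoff's bound shows that (8) has probability at most
$$|\Theta|\exp\big(-J/(972m\epsilon^2)\big)\le1/2 .$$
This contradiction completes the proof of (7).

**The fit.** By (7) and scaling, there is $\rho=1/(C\sqrt{mh})\le\epsilon$ such that $u\in\mathcal F^\circ$ and $\|u\|_q\le\rho$ imply $\|u\|_\infty<3\epsilon$.

Let $\mathcal S$ be a $1/2$-net of the unit sphere of $\mathbb R^{d_z}$, with $|\mathcal S|\le5^{d_z}$. Apply Lemma 3 with $I=\Theta\times\mathcal S$, $L_{\theta,a}u=\langle a,u(\theta)\rangle$, $\gamma=3\epsilon$, uniform $\pi$ and $\alpha=1/|I|$. The response $u$ in property (ii) satisfies $\|u\|_\infty\le2\max_i|L_iu|\le6\epsilon$. Thus, with probability at least $1-\delta$,
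$$\|\hat f-f\|_\infty\le12\epsilon+\rho/2\le13\epsilon .$$
The bound on the excess risk follows as before. ∎

### A.9 Proof of Claim 1

Suppose $u\in\mathcal F^\circ$ and $\|u\|_\infty>2\epsilon$. Lemma 1 gives $\|u\circ\sigma\|_q^2>\rho^2$ for every permutation $\sigma$ in the group. By transitivity, the average of the left side over the group equals $|\Theta|^{-1}\sum_\theta u(\theta)^2$. So the conclusion of Lemma 1 holds for the uniform distribution. The proof of Theorem 2 uses no other property of $q$. ∎

### A.10 Proof of Claim 2

Build a set $\widehat{\mathcal F}_j$ for each class from its own batch of $n_j$ deployments. Let $i$ be the least index for which $\bigcap_{j\ge i}\widehat{\mathcal F}_j$ is nonempty, and choose $\hat f$ in this intersection. If there is no such index, choose $\hat f$ arbitrarily.

Let $j^*$ be the least index with $f\in\mathcal F_{j^*}$. With probability at least $1-\delta$, we have $f\in\widehat{\mathcal F}_j$ for all $j\ge j^*$. Then $i\le j^*$, so $\hat f\in\widehat{\mathcal F}_j$ for all $j\ge j^*$. Apply (4) to each such $j$. ∎

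### A.11 Proof of Theorem 5

Let $M=2^k$. For each block $j\in[k]$, the set $\Theta$ contains $M$ *probes* $(j,\sigma)$, where $\sigma$ ranges over the rows of an $M\times M$ Hadamard matrix. It also contains $M$ *targets* $(j,i)$, $i\in[M]$. For $a\in\mathbb R^{k\times M}$ with $\sum_{j,i}|a_{ji}|\le1$, define
$$f_a(j,\sigma)=\tfrac\epsilon4\langle a_j,\sigma\rangle,\qquad f_a(j,i)=2A\epsilon\,a_{ji}.$$
These responses are bounded by $1$ and form a convex symmetric class.

**Nonadaptive lower bound.** Let $a$ have a single nonzero entry, equal to $-1$, at a uniformly random position. The corresponding target has value $-2A\epsilon$, and every other point has value at least $-\epsilon/4$. An $A\epsilon$-optimal output therefore identifies the position.

For each fixed $\theta$,
$$\mathbb Ef_a(\theta)^2\le\max\Big\{\frac{\epsilon^2}{16k},\frac{4A^2\epsilon^2}{kM}\Big\}=\frac{\epsilon^2}{16k}.$$
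The deployments are independent of $a$. Comparing with pure noise, the mutual information between $a$ and $n$ observations is thus at most $n\epsilon^2/(32k)$. Fano's inequality requires it to be at least $\frac23\log M-\log2\ge\frac k3\log2$. Hence $n\ge k^2/\epsilon^2$.

**Adaptive upper bound.** We first screen the blocks by their norm and then search within the survivors, a familiar source of adaptive gains [9, 16]. Let $\tau=1/(4A)$. It suffices to estimate every $a_{ji}$ within $\tau$. Estimating the value of each probe by zero then gives $f_a$ uniformly within $\epsilon/2$.

Averaging and rescaling $\lceil16/\epsilon^2\rceil$ samples at a probe gives a *reading* $y=\langle a_j,\sigma\rangle+\zeta$, where $\zeta$ is a centered Gaussian of variance at most $1$. For uniform $\sigma$, two independent readings at the same probe satisfy
$$\mathbb E[yy']=\|a_j\|_2^2,\qquad\mathbb E[(yy')^2]\le4,\qquad\mathbb E[y\sigma_i]=a_{ji}.$$

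Let $r=\lceil640\tau^{-5}\rceil$. In round $l=1,\dots,\lceil\log_2k\rceil$, average $r2^l$ fresh products $yy'$ for each surviving block. Discard the block if its average is below $\tau^2/2$. By Chebyshev's inequality, an average errs by $\tau^2/4$ or more with probability at most $2^{-l}\tau/10$. This has three consequences.

- There are at most $1/\tau$ blocks with $\|a_j\|_2\ge\tau$. With probability at least $0.9$, none is ever discarded.
- A block with $\|a_j\|_2\le\tau/2$ survives each round with probability at most $1/4$. It costs $O(r)$ readings in expectation, and the expected number of such blocks left at the end is at most $1$.
- There are at most $2/\tau$ blocks with $\|a_j\|_2>\tau/2$, and each costs $O(rk)$ readings.

Estimate the discarded blocks by zero. In each surviving block, estimate every $a_{ji}$ by averaging $y\sigma_i$ over the same $C\tau^{-2}\log(kM)$ fresh readings. These variables are subgaussian with a constant parameter, so with probability at least $0.9$ all the estimates are within $\tau$.

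The expected total number of readings is at most $C'_Ak$ for a constant $C'_A$. Abort if it would exceed $10C'_Ak$. The resulting algorithm succeeds with probability at least $0.7$ and makes at most $C_Ak/\epsilon^2$ deployments. ∎

### A.12 Proof of Claim 3

Let $\Theta=[M]\times\{0,1\}$. For $t\in[M]$, set $f_t(i,0)=\mathbf 1\{i\le t\}$ and $f_t(i,1)=-\mathbf 1\{i=t\}$. Excess risk below $1$ requires the output $(t,1)$. Bisection finds $t$ with probability $2/3$ if each of its $O(\log M)$ comparisons uses $O(\log\log M)$ samples.

The responses $f_{2s-1}$ and $f_{2s}$ differ at three points, and these triples are disjoint for different $s$. If $n<M/6$, a nonadaptive design visits one of the $M/2$ triples with probability less than $1/3$. The two corresponding transcripts then have total variation distance less than $1/3$. The algorithm cannot succeed on both with probability $2/3$. ∎

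### A.13 Proof of Claim 4

By convexity, $\mathcal F^\circ=\frac12(\mathcal F-\mathcal F)$. This set is convex and symmetric, so it is its own difference class. Let $q$ be the exploration distribution of the given procedure.

Suppose $u=\frac12(f-f')$ has $\|Vu\|_\infty>\epsilon$. The procedure distinguishes $f$ from $f'$, so their transcripts have total variation distance at least $1/3$. Their KL divergence is $2n\|u\|_q^2$, and Pinsker's inequality gives $\|u\|_q\ge1/(3\sqrt n)$. Thus (2) holds for the functionals $u\mapsto Vu(\theta)$, with $\gamma=\epsilon$ and $\rho=1/(4\sqrt n)$.

Take a maximal family $f_1,\dots,f_N\in\mathcal F$ whose effects are pairwise more than $2\epsilon$ apart in $\|\cdot\|_\infty$. The procedure identifies each member with probability $2/3$, and each transcript has KL divergence at most $n/2$ from pure noise. Fano's inequality gives $\log N\le Cn$.

Let $I\subseteq\Theta$ contain one maximizer of $|Vf_i-Vf_j|$ for each pair $i,j$. For every $u\in\mathcal F^\circ$, the effect $Vu$ is uniformly within $2\epsilon$ of some $\frac12(Vf_i-Vf_j)$. Hence
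$$\|Vu\|_\infty\le\max_{\theta\in I}|Vu(\theta)|+4\epsilon .$$

Apply Lemma 3 to the class $\mathcal F^\circ$, with atlas $\{0\}$, uniform $\pi$ on $I$, $\alpha=1/|I|$ and $\delta=1/3$. It uses $O(n^2)$ deployments. Half the difference of any two members of the resulting set has effect at most $5\epsilon$. With probability $2/3$, the fit is therefore uniformly accurate within $10\epsilon$, and its minimizer has excess risk at most $20\epsilon$. ∎
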